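# Priors with a Prescribed Cumulative Risk on Hölder Classes of Densities: When They Exist and What They Cost

Claude

*Autonomous unpublished manuscript*

SUMMARY

In a smooth parametric family, a tilted Jeffreys prior makes the cumulative Kullback risk of Bayes prediction equal to $C_N+a(\theta)+o(1)$ for a chosen target function $a$. We determine how far this principle extends to the periodic densities in $d$ variables that are bounded below and have bounded Hölder norm of order $\beta$. With one prior used at all sample sizes, a continuous target can be attained with $C_N=o(N)$ if and only if $\beta>d/2$. In that case every continuous target can be attained uniformly over the class. The ratio $C_N/N^{d/(2\beta)}$ must then tend to infinity, and it can do so arbitrarily slowly. The minimax cumulative risk has the smaller order $N^{d/(2\beta+d)}$, so no prior has both asymptotically constant risk and the minimax rate. The lower bounds come from a finite sample information inequality for Bayes predictive densities. The priors that reach the threshold use erratic densities. For $\beta>2d$, a tilted Gaussian prior on the root density suffices, at an arbitrarily small loss in the exponent.

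*Keywords:* CHOICE OF PRIOR; CUMULATIVE KULLBACK-LEIBLER RISK; INFORMATION INEQUALITY; JEFFREYS PRIOR; NONPARAMETRIC DENSITY ESTIMATION.

## 1. INTRODUCTION

Barron (1999) proposed choosing a prior by the risk function it produces. One names a function $a(\theta)$ and asks that the cumulative Kullback risk of the first $N$ predictive densities be

$$C_N+a(\theta)+o(1),$$

with $C_N$ free of $\theta$. In a smooth parametric family with Fisher information $I(\theta)$, the prior proportional to $|I(\theta)|^{1/2}e^{-a(\theta)}$ does this, provided it is integrable. A constant target gives Jeffreys' prior, which is also asymptotically minimax away from the boundary. For nonparametric problems that paper bounds the risk by an index of resolvability, which does not identify the shape of the risk function.

We ask whether the shape can be prescribed in a nonparametric problem, and we settle the question for Hölder classes of densities that are bounded below. It can be prescribed, without loss of consistency, exactly when the smoothness $\beta$ exceeds half the dimension $d$. Any continuous target is then allowed, and no integrability condition appears.

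The price is paid in $C_N$, which must grow faster than $N^{d/(2\beta)}$ if the expansion is to be uniform. This is the metric entropy of the class at radius $N^{-1/2}$. The minimax risk is the metric entropy at the larger radius at which the density can be estimated. In a parametric family the two radii have the same order. Here they do not, and constant risk becomes incompatible with the minimax rate.

The obstruction has a simple source. The gradient of the cumulative risk, as a function of the true density, is proportional to the bias of the logarithm of the predictive density. A flat risk function therefore makes the predictor nearly unbiased in many directions, and each direction adds to its risk. Section 4 turns this into an inequality valid for every prior with finite risk. Sections 5 and 6 construct priors that match it, and Section 7 treats Gaussian priors.

The parametric theory is due to Ibragimov and Hasminskii (1973), Bernardo (1979) and Clarke and Barron (1990, 1994); Takeuchi and Barron (2024) treat worst case regret. Ghosal, Ghosh and Ramamoorthi (1997) build default priors for infinite-dimensional models from packing sets and prove their consistency. Haussler and Opper (1997), Yang and Barron (1999) and, for Gaussian models, Mourtada (2023) determine the order of minimax cumulative risk or regret. For Gaussian process regression, Seeger, Kakade and Foster (2008) bound the regret by a log determinant plus a squared reproducing kernel norm. Bialek, Callan and Strong (1996) and Holy (1997) give saddle point calculations for densities. We know of no earlier result on which risk shapes are attainable over a nonparametric class of densities, or on their least cost. Techniques taken from other work are credited where they are used.

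## 2. PRELIMINARIES

### 2.1. *Cumulative Risk*

The observations $X_1,X_2,\ldots$ are independent with density $p$ on the torus $[0,1)^d$. A prior is any probability distribution $W$ on densities. It does not depend on the sample size, and it need not live on the class where its risk is evaluated. Its mixture and predictive densities are

$$m(x^N)=\int\prod_{i=1}^Nq(x_i)\,W(dq),\qquad \hat p_n(x)=\frac{m(X^n,x)}{m(X^n)}.$$

Let $D(p,q)=\int p\log(p/q)$ and $p(x^N)=\prod p(x_i)$. The individual risk is $r_n(p)=ED(p,\hat p_n)$. By the chain rule the cumulative risk is

$$D_N(p)=\sum_{n=0}^{N-1}r_n(p)=N\int p\log p-\int p(x^N)\log m(x^N)\,dx^N. \tag{1}$$

Suppose $D_N$ is finite at one density bounded away from zero and infinity. Then $\log m(x^n)$ is integrable for each $n\le N$. Consequently $D_N$ is finite at all such densities, continuous there in the uniform norm, and smooth along bounded perturbations.

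We shall use the resolvability bound (Barron 1999, Section 4): for any set $B$ of densities,

$$D_N(p)\le N\sup_{q\in B}D(p,q)+\log 1/W(B). \tag{2}$$

For positive $p$ and $z=\log(q/p)$ we have $D(p,q)=\int p(e^z-1-z)$. This is $O(\|z\|_\infty^2)$ when $z$ is uniformly bounded.

### 2.2. *The Class of Densities*

Fix $\beta>0$ and $R>1$. The Hölder norm $\|f\|_{C^\beta}$ is the largest of the uniform norms of the derivatives of order less than $\beta$ and the Hölder constants, with exponent $\beta+1-\lceil\beta\rceil$, of those of order $\lceil\beta\rceil-1$. Put

$$\mathcal F=\Big\{p:\ \int p=1,\ \ p\ge 1/R,\ \ \|p\|_{C^\beta}\le R\Big\}.$$

This class is compact in the uniform norm, and continuity of a target $a$ refers to that norm. The functions $\log p$ and $\sqrt p$ have bounded Hölder norms on $\mathcal F$. The class can be covered by $\exp(C\epsilon^{-d/\beta})$ sets of uniform diameter $\epsilon$ (Kolmogorov and Tikhomirov 1959). Its minimax cumulative risk is of order $N^{d/(2\beta+d)}$ (Yang and Barron 1999).

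The letters $c$ and $C$ denote positive constants that do not depend on $N$ or $p$. An event is *negligible* if its probability is $O(N^{-b})$ for every $b$, uniformly over $p\in\mathcal F$. If two random variables have polynomially bounded second moments and differ by $o(1)$ off a negligible event, their means differ by $o(1)$.

## 3. ATTAINABLE RISK FUNCTIONS AND IMPLICATIONS FOR PRIOR CHOICE

### 3.1. *Existence and Cost*

We seek priors for which

$$\sup_{p\in\mathcal F}|D_N(p)-C_N-a(p)|\to0. \tag{3}$$

**Theorem 1:** *Let $a$ be a continuous function on $\mathcal F$.*

*(i) If $\beta>d/2$ and $\omega_N\to\infty$, some prior satisfies (3) with $C_N=O(\omega_NN^{d/(2\beta)})$.*

*(ii) For any $\beta>0$, if a prior satisfies (3), then $C_N/N^{d/(2\beta)}\to\infty$.*

*(iii) For any $\beta>0$, suppose only that $D_N(p)-C_N$ is a bounded sequence for each $p\in\mathcal F$. Then $\liminf C_N/N^{d/(2\beta)}>0$, and $W(\mathcal F)=0$.*

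*In particular, (3) can be achieved with $C_N=o(N)$ if and only if $\beta>d/2$.*

The condition $C_N=o(N)$ is consistency in time average Kullback risk. Thus, when $\beta\le d/2$, a prior that is consistent at even one density in $\mathcal F$ has unbounded risk differences between some members of $\mathcal F$. For every $\beta$, a prior with bounded risk differences must give the class probability zero.

### 3.2. *Level and Spread*

One may tolerate some variation in the risk in return for a lower maximum. Define the level and the spread of the risk by

$$\bar D_N=\sup_{\mathcal F}D_N,\qquad S_N=\sup_{\mathcal F}D_N-\inf_{\mathcal F}D_N .$$

**Theorem 2:** *Let $\beta>0$ and $0\le\gamma<1$. Every prior with finite risks and $S_N=O(N^\gamma)$ satisfies*

$$\liminf\ \bar D_N/N^{(1-\gamma)d/(2\beta)}>0 .$$

*If also $1-2\beta/d<\gamma\le d/(2\beta+d)$, some prior has $S_N=O(N^\gamma)$ and $\bar D_N=O(N^{(1-\gamma)d/(2\beta)})$.*

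At $\gamma=d/(2\beta+d)$ the level and the spread both have the minimax order. The lower restriction on $\gamma$ says that the level is $o(N)$.

### 3.3. *A Gaussian Form of the Tilted Jeffreys Prior*

Our priors for Theorems 1 and 2 use erratic densities, and we do not offer them for practical use. With more smoothness a familiar kind of prior works. It is placed on the root density, as are the penalty of Good and Gaskins (1971) and the white noise approximation of Nussbaum (1996).

Let $e_0=1,e_1,e_2,\ldots$ be the real orthonormal Fourier basis, ordered by the length of the frequency. Let $\mu$ be the law of $g=\sum_{j\ge1}j^{-s/d}\xi_je_j$, with independent standard normal $\xi_j$. For $\|g\|_2<1$ put

$$\psi_g=(1-\|g\|_2^2)^{1/2}+g,$$

so that $\psi_g^2$ is a density. Let $\mathcal O$ be the set of such $g$ with $1/(2\sqrt R)\le\psi_g\le2\sqrt R$. For $p\in\mathcal F$ write $b_p=\int\sqrt p$ and $g_p=\sqrt p-b_p$, with Fourier coefficients $g_{p,j}$. Then $\psi_{g_p}=\sqrt p$.

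**Theorem 3:** *Suppose $2d<s<\beta$. Let $h$ be continuous on $L_2$ and bounded away from zero and infinity, with $\int_{\mathcal O}h\,d\mu=1$. Let $W$ be the law of $\psi_g^2$ when $g$ has density $h1_{\mathcal O}$ with respect to $\mu$. Then (3) holds with*

$$a(p)=\frac12\sum_{j\ge1}j^{2s/d}g_{p,j}^2-\log b_p-\log h(g_p),$$

$$C_N=\frac12\sum_{j\ge1}\Big\{\log(1+\lambda_j)-\frac{\lambda_j}{1+\lambda_j}\Big\},\qquad\lambda_j=4Nj^{-2s/d}.$$

*Here $C_N$ is of order $N^{d/(2s)}$. Every continuous target on $\mathcal F$ is obtained, up to an additive constant, by some $h$.*

In the coordinate $g$ the Fisher information is four times the identity plus an operator of rank one. After the factor four is removed, its root determinant is $1/b_p$. The formal density of the prior is $h(g)\exp(-\frac12\sum j^{2s/d}g_j^2)$. So the relation $w\propto|I|^{1/2}e^{-a}$ persists in this infinite-dimensional model. We do not know whether comparably simple priors work when $d/2<\beta\le2d$.

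## 4. AN INFORMATION INEQUALITY AND THE LOWER BOUNDS

The next lemma is an inequality of Cramér-Rao type. Related inequalities are used by Low (1995) and by Derumigny and Schmidt-Hieber (2023) to trade bias against variance. Kullback loss grows only linearly as $\log\hat p_n\to-\infty$, so a variance bound would not suffice here. The condition on $H$ takes care of this.

**Lemma 1:** *Let $n\ge1$, let $p$ be bounded away from zero and infinity, and take any prior with $D_{n+1}(p)<\infty$. Let $\phi_1,\ldots,\phi_k$ be bounded functions with integral zero such that*

$$H(x,x')=\sum_j\frac{\phi_j(x)\phi_j(x')}{p(x)p(x')}\ge-1 .$$

*Let $I$ be the matrix with entries $\int\phi_j\phi_l/p$, and let $\partial_j$ denote differentiation in the direction $\phi_j$. Then*

$$n\,r_n(p)\ \ge\ \operatorname{tr}I-\operatorname{tr}I^2-\frac1{n+1}\sum_j\partial_j^2D_{n+1}(p).$$

*Proof of Lemma 1:* Put $N=n+1$. By (1) and the symmetry of $m$,

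$$\partial_j^2D_N(p)=NI_{jj}-Nn\,E\Big[\frac{\phi_j(X_1)\phi_j(X_N)}{p(X_1)p(X_N)}\log m(X^N)\Big].$$

Since $\phi_j$ integrates to zero, we may subtract from $\log m(X^N)$ any integrable function that omits $X_1$ or omits $X_N$. We therefore replace it by $z=\log\{\hat p_n(X_N)/p(X_N)\}$. Set $y=n^{-1}\sum_{i\le n}H(X_i,X_N)$. Summing over $j$ and using symmetry in $X_1,\ldots,X_n$ gives

$$nE(zy)=\operatorname{tr}I-\frac1N\sum_j\partial_j^2D_N(p).$$

Given $X_N$, the terms of $y$ are independent with mean zero, so $nEy^2=\operatorname{tr}I^2$. Also $Ee^z=1$, so $r_n(p)=E(e^z-1-z)$. Because $y\ge-1$, convex duality gives

$$e^z-1-z\ \ge\ zy-\{(1+y)\log(1+y)-y\}\ \ge\ zy-y^2 .$$

Taking expectations completes the proof of Lemma 1.

Now let $\mathcal B=\{p:\int p=1,\ \|p-p_0\|_{C^\beta}\le\varrho\}$ be a ball of positive radius about a density $p_0$, contained in $\mathcal F$. There is such a ball about the uniform density. Let $\mathcal B_k$ be the part of $\mathcal B$ where $\|p-p_0\|_\infty\le k^{-\beta/d}$.

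**Lemma 2:** *There are $c_1,c_2>0$, depending only on $\beta,d,R,\varrho$, with the following property. Let $N\ge2$ and let $k\ge2$ be the $d$th power of an integer. Suppose that, for every $N/2<n\le N$, the risk $D_n$ is finite and varies by at most $c_1Nk^{-2\beta/d}$ on $\mathcal B_k$. Then $\sup_{\mathcal B_k}D_N\ge c_2k$.*

*Proof of Lemma 2:* Divide the torus into $k$ equal cubes. Fix a smooth nonzero function $0\le b\le1$ supported inside the unit cube, and let $b_j$ be its copy on cube $j$. Put $\bar b=k^{-1}\sum b_j$, so that $0\le\bar b\le1/k$. Put $\phi_j=b_j-\bar b$ and

$$p_u=p_0+\sum_ju_j\phi_j=p_0+\sum_j(u_j-\bar u)b_j,$$

where $\bar u$ is the average of the $u_j$. For a small constant $c_3$ and $\delta=c_3k^{-\beta/d}$, we have $p_u\in\mathcal B_k$ whenever $\max|u_j|\le\delta$.

Take weights $0\le w_j\le1$ and let $\kappa=1/(2R^2)$. We apply Lemma 1 at $p_u$ to the functions $(\kappa kw_j)^{1/2}\phi_j$. The condition on $H$ holds because

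$$\sum_jw_j\phi_j(x)\phi_j(x')\ge-\bar b(x')\sum_jb_j(x)-\bar b(x)\sum_jb_j(x')\ge-2/k .$$

For any vector $u$ we have $\int(\sum u_j\phi_j)^2\le|u|^2/k$. Hence the eigenvalues of $I$ are at most $\kappa R\le1/2$, and $\operatorname{tr}I^2\le\frac12\operatorname{tr}I$. Also $\int\phi_j^2\ge(2k)^{-1}\int b^2$. Writing $f(u)=D_{n+1}(p_u)$, we obtain

$$n\,r_n(p_u)\ge c_0\sum_jw_j-\frac{\kappa k}{n+1}\sum_jw_j\,\partial_j^2f(u) \tag{4}$$

for a constant $c_0>0$, where $\partial_j$ now means $\partial/\partial u_j$.

Let $v$ be uniform on $[-1,1]^k$ and take $w_j=1-v_j^2$. Integration by parts in each coordinate gives

$$\frac d{dt}Ef(tv)=\frac t2\,E\sum_jw_j\,\partial_j^2f(tv).$$

Give $t$ the density $2t/\delta^2$ on $[0,\delta]$, independently of $v$, and set $u=tv$. Then

$$E\sum_jw_j\,\partial_j^2f(u)=\frac4{\delta^2}\{Ef(\delta v)-f(0)\}.$$

For $N/2<n+1\le N$, averaging (4) therefore yields

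$$n\,Er_n(p_u)\ge k\,(2c_0/3-8\kappa c_1/c_3^2).$$

This is at least $c_0k/3$ if $c_1$ is small. The distribution of $u$ does not depend on $n$. Summing over these values of $n$ gives $ED_N(p_u)\ge c_0k/6$, which completes the proof of Lemma 2.

*Proof of the lower bounds:* For Theorem 2, apply Lemma 2 with $k$ asymptotic to a small multiple of $N^{(1-\gamma)d/(2\beta)}$.

For Theorem 1(ii), take $k$ asymptotic to $MN^{d/(2\beta)}$, with $M$ arbitrary. The uniform diameter of $\mathcal B_k$ tends to zero. By (3) and continuity of $a$, the variation of $D_n$ on $\mathcal B_k$ also tends to zero, for $N/2<n\le N$. Lemma 2 gives $\liminf C_N/N^{d/(2\beta)}\ge c_2M$.

For (iii), the closed sets $\mathcal F_M=\{p\in\mathcal F:\sup_N|D_N(p)-C_N|\le M\}$, $M=1,2,\ldots$, cover $\mathcal F$. Apply Baire's theorem in the Hölder norm to a ball about the uniform density. It shows that some $\mathcal F_M$ contains a ball $\mathcal B$. Lemma 2, with $k$ asymptotic to a small multiple of $N^{d/(2\beta)}$, gives the bound on $C_N$.

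Finally, if $W(\mathcal F)>0$ then $W(\mathcal F_M)>0$ for some $M$. By the covering bound, $\mathcal F_M$ has a subset of diameter at most $\epsilon$ and prior mass at least $c\exp(-C\epsilon^{-d/\beta})$. Use (2) at a point of this subset, with $\epsilon=N^{-\beta/(2\beta+d)}$. It gives $C_N=O(N^{d/(2\beta+d)})$, contrary to what was just proved.

## 5. MODIFYING A MIXTURE WITH ERRATIC DENSITIES

Barron (1999, Section 7.2) showed that a mixture of densities, each vanishing on half the sample space, can imitate the uniform density. We combine that device with the additive secret sharing scheme of Ito, Saito and Nishizeki (1987). The result allows us to subtract from $\log m$ a statistic that increases as observations are added.

**Lemma 3:** *Divide the torus into finitely many equal cubes, called cells. Let $W_0$, with mixture $m_0$, be a prior whose log densities are uniformly Lipschitz on each cell. For $1\le N\le n$, let $T(x^N)\ge0$ be symmetric and uniformly continuous on each product of cells, and suppose $T(x^N)\le T(x^{N+1})$ for $N<n$. For any $\eta>0$ there is a prior whose mixture $m$ satisfies*

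$$|\log m(x^N)-\log m_0(x^N)+T(x^N)|\le\eta\quad(1\le N\le n),\qquad m(x^{n+1})=0,$$

*each statement holding off a set of Lebesgue measure at most $\eta$.*

*Proof of Lemma 3:* Refine the cells into a collection $\mathcal U$ of equal small cubes, and let $u(x)$ be the one containing $x$. For a nonempty $A\subset\mathcal U$ with at most $n$ members, let $T(A)$ be the value of $T$ at their centers. For larger $A$ put $T(A)=\infty$. Let $\bar q$ be the average of $q$ on each small cube, and let $\bar m_0$ be the mixture of the $\bar q$ under $W_0$.

Fix an integer $M$. Let $\mathcal V$ be the set of arrays $(v^B)$ of integers modulo $M$, indexed by the nonempty $B\subset\mathcal U$. Split each small cube into pieces of equal measure indexed by $\mathcal V$, and let $v(x)$ be the index of the piece containing $x$.

Draw a standard exponential variable $Z$, and call $B$ *forbidden* if $T(B)>Z$. Given $Z$, draw arrays $(V_u^B)_{u\in\mathcal U}$ independently for each $B$. The entries are independent and uniform modulo $M$, except that for forbidden $B$ they are conditioned on $\sum_{u\in B}V_u^B=0$. Write $V_u=(V_u^B)_B\in\mathcal V$. Draw $q$ independently from $W_0$. The new prior is the law of the probability density

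$$\bar q(x)\,|\mathcal V|\,1\{v(x)=V_{u(x)}\}.$$

Consider a sample $x^N$ for which the $u(x_i)$ are distinct, forming a set $A$, and for which $\sum_iv^A(x_i)\ne0$. The remaining samples have measure at most $N^2/|\mathcal U|+1/M$.

If $A$ is forbidden, the likelihood of this sample is zero. If $A$ is not forbidden, monotonicity of $T$ shows that every forbidden $B$ has a member outside $A$. The $V_u$ with $u\in A$ are then independent and uniform on $\mathcal V$. Hence

$$m(x^N)=\bar m_0(x^N)\,P\{Z\ge T(A)\}=\bar m_0(x^N)e^{-T(A)} .$$

As the small cubes shrink, $\log(\bar m_0/m_0)$ and $T(A)-T(x^N)$ tend to zero uniformly for $N\le n$. Taking $|\mathcal U|$ and $M$ large completes the proof of Lemma 3.

## 6. PROOF OF EXISTENCE

**Lemma 4:** *Let $a$ be continuous on $\mathcal F$ and let $0<\epsilon<1$. Let $k_1,k_2,\ldots$ be $d$th powers of positive integers with $2^{id/(2\beta+d)}\le k_i\le2^{i(1-\epsilon)}$ for large $i$. There are a prior and constants $C_N$ such that, for $2^{i-1}<N\le2^i$,*

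$$\sup_{\mathcal F}|D_N-C_N-a|\le CNk_i^{-2\beta/d}+o(1),\qquad \bar D_N\le C\sum_{l\le i}k_l .$$

To deduce Theorem 1(i), let $k_i$ be the least $d$th power exceeding $\omega_i'2^{id/(2\beta)}$, where $\omega'_i\ge1$ increases to infinity sufficiently slowly. To deduce the existence part of Theorem 2, take $a=0$ and let $k_i$ be the least $d$th power exceeding $2^{i(1-\gamma)d/(2\beta)}$. In both cases $\sum_{l\le i}k_l=O(k_i)$.

By (1), we need $\log m(X^N)$ to have mean close to $N\int p\log p-a(p)$, apart from a constant. We start with a piecewise polynomial exponential family, in the manner of Barron and Sheu (1991). We then use Lemma 3 to remove the bias of its log mixture density.

Until Section 6.5 we fix a large $i$ and write

$$n=2^i,\qquad k=k_i,\qquad\lambda=n/k,\qquad\alpha=N/n .$$

Unless otherwise stated, $n/2<N\le n$. Both $k$ and $\lambda$ exceed a fixed positive power of $n$, and $k^{-\beta/d}\le\lambda^{-1/2}$. The symbol $c_N$ stands for numbers that depend on neither $p$ nor the data.

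### 6.1. *The Initial Prior*

Divide the torus into $k$ equal cells. Let $\tilde x\in[0,1)^d$ be the rescaled position of $x$ in its cell. Let $\Phi=(1,\Phi_2,\ldots,\Phi_\ell)$ be an orthonormal basis for the polynomials of degree less than $\beta$ on the unit cube.

For $\theta=(\theta_1,\ldots,\theta_k)\in\mathbb R^{\ell k}$, let $f_\theta(x)=\theta_j\cdot\Phi(\tilde x)$ on cell $j$. Then $\|f_\theta\|_2^2=|\theta|^2/k$. The orthogonal projection $\Pi$ onto these functions preserves integrals. By Taylor's theorem it satisfies $\|f-\Pi f\|_\infty\le C\|f\|_{C^\beta}k^{-\beta/d}$.

Let $\mathcal P$ be the space of those $f_\theta$ that have integral zero, and put $f^p=\log p-\int\log p$. By Tietze's theorem, extend $f^p\mapsto a(p)$ to a bounded continuous function $\tilde a$ on $L_2$. For a constant $A$ to be chosen, set

$$\mathcal N=\{f\in\mathcal P:\ \|f-f^p\|_2\le A\lambda^{-1/2}\text{ for some }p\in\mathcal F\},\qquad h=e^{-\tilde a}1_{\mathcal N}.$$

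The prior $W_0$ is the law of $q_f=e^f/\int e^f$, when $f$ has Lebesgue density proportional to $h$ on $\mathcal P$.

Define

$$\hat\sigma_j=\frac1\lambda\sum_{X_l\in\text{cell }j}\delta_{\tilde X_l},\qquad \hat\tau_j=\hat\sigma_j(\Phi),$$

where $\sigma(\phi)$ means $\int\phi\,d\sigma$. Their means are $\sigma_j$ and $\tau_j$. The density of $\sigma_j$ is $\alpha p$, read on cell $j$. For $\vartheta,\tau\in\mathbb R^\ell$ put

$$\Psi(\vartheta)=\int_{[0,1)^d} e^{\vartheta\cdot\Phi},\qquad J_\lambda(\tau)=\int_{\mathbb R^\ell}e^{\lambda\{\vartheta\cdot\tau-\Psi(\vartheta)\}}d\vartheta .$$

The gamma integral gives

$$q_f(X^N)=\frac{n^N}{\Gamma(N)}\int_{\mathbb R}\exp\Big\{\sum_l(f(X_l)+t)-n\int e^{f+t}\Big\}dt .$$

As $f$ and $t$ vary, $f+t$ runs through all the $f_\theta$. Therefore, whenever the $J_\lambda(\hat\tau_j)$ are finite,

$$\log m_0(X^N)=c_N+\sum_j\log J_\lambda(\hat\tau_j)+\log E^*h\Big(f_\theta-\int f_\theta\Big). \tag{5}$$

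Under $E^*$ the $\theta_j$ are independent, with densities proportional to $e^{\lambda\{\vartheta\cdot\hat\tau_j-\Psi(\vartheta)\}}$.

The Hessian of $\Psi$ is positive definite. So $\nabla\Psi$ is a diffeomorphism onto an open set $\mathcal M$, on which the convex conjugate $\Psi^*$ is smooth. This set contains the segment $\{(t,0,\ldots,0):1/(2R)\le t\le R\}$. Fix a compact convex neighborhood $\mathcal K\subset\mathcal M$ of the segment, and a smooth function $\chi$ with compact support in $\mathcal M$ that equals one on $\mathcal K$. By equicontinuity of $\mathcal F$, all the $\tau_j$ are within $o(1)$ of the segment.

We need Laplace's approximation with one derivative. For $\tau$ in a compact subset of $\mathcal M$, put $\hat\vartheta=\nabla\Psi^*(\tau)$ and write

$$\log J_\lambda(\tau)=\lambda\Psi^*(\tau)-\frac\ell2\log\lambda+\rho_\lambda(\tau). \tag{6}$$

The function $\Psi(\vartheta)-\vartheta\cdot\tau+\Psi^*(\tau)$ is comparable to $|\vartheta-\hat\vartheta|^2$ within unit distance of $\hat\vartheta$. By convexity it is at least $c|\vartheta-\hat\vartheta|$ elsewhere. So for large $\lambda$ the remainder $\rho_\lambda$ is bounded, and $E^*|\vartheta-\hat\vartheta|^4\le C\lambda^{-2}$.

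Integration by parts gives $E^*\nabla\Psi(\vartheta)=\tau=\nabla\Psi(\hat\vartheta)$, as in Diaconis and Ylvisaker (1979). Expand the left side about $\hat\vartheta$. The third derivatives of $\Psi$ are at most $Ce^{C|\vartheta|}$, so $E^*\vartheta-\hat\vartheta=O(1/\lambda)$. Hence $\nabla\rho_\lambda=\lambda(E^*\vartheta-\hat\vartheta)$ is bounded too.

### 6.2. *A Nearly Unbiased Estimate of the Entropy*

We use iterated bias correction, an idea familiar from the bootstrap (Hall and Martin 1988). Put $\zeta=\lambda/N\le 2$. Consider smooth functions of $\sigma(1)$ and finitely many other polynomial moments of a positive measure $\sigma$ on the unit cube, which vanish when $\sigma(1)$ is large. Let $\mathcal G$ consist of the polynomials in $1/\lambda$ and $\zeta$ with such functions as coefficients.

Every moment is bounded by a multiple of $\sigma(1)$. So each member of $\mathcal G$ is bounded on positive measures, as is each of its derivatives. The function $F(\sigma)=(\chi\Psi^*)(\sigma(\Phi))$ belongs to $\mathcal G$.

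For one observation and a polynomial $\phi$, the mean of $\phi(\tilde X)1\{X\in\text{cell }j\}$ is $\zeta\sigma_j(\phi)$. Cumulants add over observations and $N\zeta=\lambda$. It follows that a joint cumulant of order $b$ of moments of $\hat\sigma_j$ equals $\lambda^{1-b}$ times a fixed polynomial in $\zeta$ and the moments of $\sigma_j$. A central moment of order $b\ge2$ is therefore a polynomial in these quantities and $1/\lambda$, in which every power of $1/\lambda$ is at least $b/2$.

Fix $L$ with $n\lambda^{-L}\to0$. For any $G\in\mathcal G$, Taylor's formula with remainder of order $2L$ now supplies a function $\mathsf BG\in\mathcal G$ such that

$$EG(\hat\sigma_j)=G(\sigma_j)+\lambda^{-1}\mathsf BG(\sigma_j)+O(\lambda^{-L}),$$

uniformly in $j$ and $p$. By telescoping, $\sum_{b<L}(-\lambda)^{-b}\mathsf B^bF(\hat\sigma_j)$ has mean $F(\sigma_j)+O(\lambda^{-L})$. Write this sum as $F+\lambda^{-1}G$, which fixes $G\in\mathcal G$ from now on, and put

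$$U_N=\sum_j\{\lambda F(\hat\sigma_j)+G(\hat\sigma_j)\}.$$

Then $|U_N|\le Cn$ and $EU_N=\lambda\sum_j\Psi^*(\tau_j)+o(1)$.

If $y_j$ is the density of $\sigma_j$, the definition of $\Psi^*$ gives

$$\int(y_j\log y_j-y_j)-\Psi^*(\tau_j)=\min_\vartheta\int y_j(e^z-1-z),\qquad z=\vartheta\cdot\Phi-\log y_j .$$

The right side lies between $0$ and $Ck^{-2\beta/d}$. Summing over the cells, we obtain

$$EU_N=N\int p\log p+N(\log\alpha-1)+O(nk^{-2\beta/d})+o(1). \tag{7}$$

### 6.3. *Removing the Bias*

For all $1\le N\le n$, take $\zeta=\lambda/\max(N,n/2)$ in $G$, and define

$$T(X^N)=C_1k\Big(1+\frac Nn\Big)+\sum_j\{(\chi\rho_\lambda)(\hat\tau_j)-G(\hat\sigma_j)\}.$$

The sum is $O(k)$. A further observation adds mass $1/\lambda$ to one $\hat\sigma_j$ and changes $\zeta$ by at most $4\lambda/n^2$. It therefore changes the sum by at most $C/\lambda+Ck\lambda/n^2=O(k/n)$. For a large constant $C_1$, the statistic $T$ is thus nonnegative, at most $Ck$, and nondecreasing as observations are added.

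The set $\mathcal N$ is bounded and finite-dimensional, so the other conditions of Lemma 3 hold. Apply the lemma with $\eta=(e^2R)^{-(n+1)}$, and call the resulting prior $W_i$ and its mixture $m_i$. Since $p\le R$, each exceptional set has probability at most $e^{-2(n+1)}$.

Off the exceptional set, and provided all the $\hat\tau_j$ lie in $\mathcal K$, equations (5) and (6) give

$$\log m_i(X^N)=c_N+U_N+\log E^*h\Big(f_\theta-\int f_\theta\Big)+o(1). \tag{8}$$

### 6.4. *The Target and the Size of the Mixture*

Put $Y_j=\lambda|\hat\tau_j-\tau_j|^2$. We claim that, off a negligible event,

$$\max_jY_j\le\lambda^{1/2},\qquad\sum_jY_j\le Ck. \tag{9}$$

If the sample size is made Poisson with mean $N$, the $Y_j$ become independent, with bounded moments of every order. Markov's inequality with high moments, applied to each $Y_j$ and to the centered sum, proves the claim in that case. Conditioning on the sample size being $N$ multiplies probabilities by at most $C\sqrt N$, so the claim holds as stated.

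Under (9) all the $\hat\tau_j$ lie in $\mathcal K$. Let $\theta^\circ$ be the coefficients of $\Pi\log(\alpha p)$, and let $\hat\theta_j=\nabla\Psi^*(\hat\tau_j)$. We have $|\nabla\Psi(\theta_j^\circ)-\tau_j|\le C\lambda^{-1/2}$, and $\nabla\Psi^*$ is Lipschitz on $\mathcal K$. Hence $|\hat\theta-\theta^\circ|^2\le Ck/\lambda$.

By the fourth moment bound in Section 6.1 and Chebyshev's inequality, $|\theta-\hat\theta|^2\le Ck/\lambda$ with probability $1-O(1/k)$ under $E^*$. When this holds,

$$\Big\|f_\theta-\int f_\theta-f^p\Big\|_2\le C\lambda^{-1/2}.$$

This $C$ does not depend on $A$, and we take $A$ larger. Continuity of $\tilde a$ and compactness of $\mathcal F$ show that the expectation in (8) is $e^{-a(p)}+o(1)$, uniformly in $p$. Thus, off a negligible event,

$$\log m_i(X^N)=c_N+U_N-a(p)+o(1). \tag{10}$$

We also need a lower bound on $m_i$. Let $B$ consist of the functions $\Pi f^p+f_\theta-\int f_\theta$ with every coordinate of $\theta$ at most $\lambda^{-1/2}$ in magnitude. These are uniformly within $C\lambda^{-1/2}$ of $f^p$, so $B\subset\mathcal N$ if $A$ is large. In the coordinates $\theta$, the set $B$ is the projection of a cube onto a hyperplane, and it has volume at least $(2\lambda^{-1/2})^{\ell k-1}$.

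Since $\lambda^{d/(2\beta)}\le k$, the covering bound shows that $\mathcal N$ is covered by $e^{Ck}$ balls of radius $C(k/\lambda)^{1/2}$ in these coordinates. Each has volume at most $(C\lambda^{-1/2})^{\ell k-1}$. Therefore $W_0(B)\ge e^{-Ck}$.

Let $z(x)$ be the average of $\log\{q_f(x)/p(x)\}$ under $W_0$ conditioned on $B$. Then $|z|\le C\lambda^{-1/2}$ and $Ez(X)\ge-C/\lambda$. Jensen's inequality gives

$$\log\frac{m_0(X^N)}{p(X^N)}\ge\log W_0(B)+\sum_lz(X_l).$$

By Hoeffding's inequality the right side exceeds $-Ck$ except with probability $e^{-k}$. Since $T\le Ck$, it follows that off a negligible event

$$m_i(X^N)/p(X^N)\ge e^{-C_2k} \tag{11}$$

for a constant $C_2$.

### 6.5. *One Prior for All Sample Sizes*

Let $q_\star$ be a positive, nonconstant step density. It is at positive Hellinger distance from the compact set $\mathcal F$. For a large $i_0$ define

$$W=\frac12\delta_{q_\star}+\sum_{i\ge i_0}w_iW_i,\qquad w_{i+1}=w_ie^{-(C_2+2)k_i},\qquad\sum_iw_i=\frac12 .$$

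For $2^{i-1}<N\le2^i$ we show that the term $w_im_i$ dominates the mixture.

Consider first an earlier term $l<i$. The sample contains $\lfloor N/(2^l+1)\rfloor$ disjoint groups of size $2^l+1$. The mixture $m_l(X^N)$ is zero if $m_l$ vanishes on any one group. By Lemma 3, it fails to vanish on a given group with probability at most $\exp\{-2(2^l+1)\}$. The groups are independent, so $m_l(X^N)=0$ except with probability $e^{-N}$.

The later terms, divided by $p(X^N)$, have total mean at most $2w_ie^{-(C_2+2)k_i}$. By Markov's inequality their total is at most $w_ie^{-(C_2+1)k_i}$ off a negligible event.

Finally, Markov's inequality for the square root shows that $q_\star(X^N)/p(X^N)\le e^{-cN}$ off a negligible event. In contrast $w_ie^{-C_2k_i}=e^{-o(N)}$.

Together with (11), these bounds give $m(X^N)=w_im_i(X^N)(1+o(1))$ off a negligible event. So (10) holds for $m$, with a different $c_N$.

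The atom at $q_\star$ ensures that $\log\{m(X^N)/p(X^N)\}\ge-CN$ for every sample. The positive part of this logarithm has bounded second moment, because the ratio has mean one. These facts and $|U_N|\le Cn$ also show that $c_N=O(N)$. We may therefore take expectations in (10) for $m$. By (1) and (7),

$$D_N(p)=C_N+a(p)+O(Nk_i^{-2\beta/d})+o(1)$$

uniformly on $\mathcal F$. Likewise (11) gives

$$D_N(p)\le\log(1/w_i)+C_2k_i+o(1)\le C\sum_{l\le i}k_l .$$

This completes the proof of Lemma 4, and of Theorems 1 and 2.

## 7. PROOF FOR THE GAUSSIAN PRIOR

Put $\nu=s/d>2$ and choose $t$ with $1/2<t<\nu/4$. The norm $\|f\|_*^2=\sum_j(1+j)^{2t}f_j^2$ is equivalent to the Sobolev norm of order $td>d/2$. We use three standard properties of it (Runst and Sickel 1996):

$$\|f\|_\infty\le C\|f\|_*,\qquad\|ff'\|_*\le C\|f\|_*\|f'\|_*,\qquad\|\log(1+f)\|_*\le C\|f\|_* .$$

The last holds when $1+f$ lies between fixed positive constants.

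Let $\xi^p$ be the sequence $(j^\nu g_{p,j})$. Because $s<\beta$, the map $p\mapsto\xi^p$ is continuous from $\mathcal F$ onto a compact subset of $\ell_2$. The last assertion of Theorem 3 therefore follows from the first by Tietze's theorem, applied to $\log h$.

### 7.1. *Reduction to a Gaussian Integral*

Write $\mathbb Gf=N^{-1/2}\sum_i\{f(X_i)-\int fp\}$. The quantity $\sup_{\|f\|_*\le1}|\mathbb Gf|$ is the norm of a normalized sum of bounded, independent, centered vectors in a Hilbert space. Its mean is bounded. By the bounded differences inequality it is at most $\log N$ off a negligible event. We work off that event.

For $g\in\mathcal O$ put $v=g-g_p$ and $u=\psi_g-\sqrt p$. The linear part of $u$ is

$$Qv=v-\langle g_p,v\rangle/b_p,$$

and $u-Qv$ is a constant of size $O(\|v\|_2^2)$. We have $\|u\|_2\ge\|v\|_2$ and $\|u\|_*\le C\|v\|_*$. The log likelihood ratio and its quadratic approximation are

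$$\Lambda(g)=2\sqrt N\,\mathbb G\log(1+u/\sqrt p)-ND(p,\psi_g^2),$$

$$\Lambda^\circ(g)=2\sqrt N\,\mathbb G(Qv/\sqrt p)-2N\|Qv\|_2^2 .$$

The second is defined outside $\mathcal O$ as well. Put

$$k=\lceil N^{1/(2\nu)}\rceil,\qquad\rho=\sqrt N\|v\|_2,\qquad V^2=\sum_{j>k}(j/k)^{2t-2\nu}\xi_j^2 .$$

Then $\int e^{V^2/4}d\mu\le e^{Ck}$. Splitting $v$ at index $k$ gives

$$\sqrt N\|v\|_*\le Ck^t(\rho+V+1).$$

Since $D(p,\psi_g^2)\ge\|u\|_2^2$ and $\|Qv\|_2\ge\|v\|_2$, both $\Lambda$ and $\Lambda^\circ$ are at most

$$-\rho^2+Ck^t(\rho+V+1)\log N .$$

Let $K=k^t\log^2N$. Where $\rho+V>K$, this bound is at most $V^2/4-cK^2$ for large $N$. That region therefore contributes at most $e^{Ck-cK^2}$ to each of $\int_{\mathcal O}e^\Lambda d\mu$ and $\int e^{\Lambda^\circ}d\mu$. Note that $K^2/k\to\infty$.

Where $\rho+V\le K$ we have $\|v\|_*\le CK^2/\sqrt N\to0$. There $g\in\mathcal O$ and $h(g)=h(g_p)+o(1)$. The identity $2\int u\sqrt p=-\|u\|_2^2$ gives

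$$D(p,\psi_g^2)=2\|u\|_2^2+O(\|u\|_\infty\|u\|_2^2).$$

The product inequality gives $\|\log(1+u/\sqrt p)-Qv/\sqrt p\|_*\le C\|v\|_*^2$. Hence

$$|\Lambda-\Lambda^\circ|\le C\rho^2\|v\|_*+C\sqrt N\|v\|_*^2\log N\le\frac{CK^4\log N}{\sqrt N},$$

which tends to zero because $t<\nu/4$.

We show next that $\int e^{\Lambda^\circ}d\mu\ge e^{-Ck}$. Granting this, we have off a negligible event

$$\log\frac{m(X^N)}{p(X^N)}=\log h(g_p)+\log\int e^{\Lambda^\circ}d\mu+o(1). \tag{12}$$

### 7.2. *Evaluation of the Integral*

In the variable $\eta=\xi-\xi^p$ we have $\Lambda^\circ=\Delta\cdot\eta-\frac12\eta^TB\eta$, where

$$\Delta_j=\lambda_j^{1/2}\,\mathbb G(Qe_j/\sqrt p),\qquad B=B_0+ww^T,\qquad B_0=\operatorname{diag}(\lambda_j),\qquad w_j=\lambda_j^{1/2}g_{p,j}/b_p .$$

The operator $B$ has finite trace and $|\Delta|\le CN$. Because $\int\sqrt p\,Qe_j=0$, the vector $\Delta$ has mean zero and covariance exactly $B$. Gaussian integration gives

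$$\log\int e^{\Lambda^\circ}d\mu=-\tfrac12\log\det(1+B)-\tfrac12|\xi^p|^2+\tfrac12(\Delta-\xi^p)^T(1+B)^{-1}(\Delta-\xi^p). \tag{13}$$

Each $\lambda_j$ tends to infinity with $N$. By the formulas for a perturbation of rank one, and by compactness, the following limits are uniform on $\mathcal F$:

$$\frac{\det(1+B)}{\det(1+B_0)}=1+\frac1{b_p^2}\sum_j\frac{\lambda_jg_{p,j}^2}{1+\lambda_j}\ \to\ \frac1{b_p^2},$$

$$0\le\operatorname{tr}\{B(1+B)^{-1}-B_0(1+B_0)^{-1}\}\le w^T(1+B_0)^{-2}w\to0,$$

$$0\le(\xi^p)^T(1+B)^{-1}\xi^p\le(\xi^p)^T(1+B_0)^{-1}\xi^p\to0 .$$

Both $\log\det(1+B_0)$ and $C_N$ are of order $k$, by comparison with an integral. So (13) is at least $-Ck$, as was needed for (12). Its mean is

$$-C_N-\tfrac12|\xi^p|^2+\log b_p+o(1).$$

For every sample, the left side of (12) is $O(N)$ and (13) is $O(N^2)$. We may therefore take expectations in (12), which gives

$$D_N(p)=C_N+\tfrac12|\xi^p|^2-\log b_p-\log h(g_p)+o(1)$$

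uniformly on $\mathcal F$. This completes the proof of Theorem 3.
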